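# Landmark thresholds and a low-degree barrier for quantum kernel completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum random forest of Srikumar, Hill and Hollenberg measures $L$ columns of an $N\times N$ fidelity kernel matrix and infers the rest by the Nyström formula. For Haar-random pure states in dimension $D$, that formula needs about $D^2$ columns. We ask how far this can be reduced. For $N\ge D^2-D+2$ generic states in known dimension $D$, we show that $2D-1$ exact columns determine the matrix and fewer do not. With finite shots, we give an inefficient rule whose error bound holds for every dataset, and which succeeds on Haar-random states with $D$ shots per entry once $L/D\to\infty$. Our main result is a trade-off between landmarks and data for Haar-random states. If $N^2L\le D^{6-\epsilon}$, every polynomial of degree $o(D^{\epsilon/72})$ in the measured entries explains a vanishing fraction of the variance of an unmeasured entry, even without shot noise. If $N^2L\ge D^{6+\epsilon}$ and $L\ge D^{1+\epsilon}$, a polynomial-time algorithm using $D$ shots per entry explains almost all of it.

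## I. Introduction

Quantum kernel methods encode data points as pure states and compare them by fidelity [2]. Each fidelity has to be estimated from repeated circuit runs, which makes the full kernel matrix expensive. The *quantum random forest* (QRF) of [1] lowers this cost through *Nyström quantum kernel estimation* (NQKE). At each split node it measures the columns of $L$ random landmarks and completes the matrix with the Nyström formula [3]. The authors bound the resulting error, and note that some datasets may need $L$ comparable with $N$. Related schemes use positive semi-definite completion [4], pivoted Cholesky factorisation [5] or adaptive shot allocation [6]. Where these infer unmeasured entries, they rely on low rank.

A fidelity kernel has more structure than its rank reveals. States in $\mathbb C^D$ give a kernel of rank up to $D^2$, although each state has only $2D-2$ real parameters. A nonlinear rule might therefore need quadratically fewer landmarks. The difficulty is that the landmark states are themselves unknown to the rule, and fidelities hide the phases of their overlaps.

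In this work we show that the quadratic saving is possible, and we study its computational cost. For Haar-random states, the relevant quantity is $N^2L$. Low-degree polynomials fail when it is polynomially smaller than $D^6$. An efficient algorithm succeeds when it is polynomially larger and $L\ge D^{1+\epsilon}$. Additional data points can thus replace landmarks.

With *known* measurement vectors, the threshold of about $2D$ measurements for identifying almost every pure state is classical [7]. We show that unknown landmarks have the same threshold. Stark [8] studied unknown states and measurements through Gram matrix completion, assuming that they span the operator space. Oszmaniec, Brod and Galvão [9] recover relative phases by measuring three-state and higher invariants directly, which NQKE does not do. Recovering hidden inner products from nonlinear observations is also studied for random geometric graphs [10].

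Our lower bound uses the low-degree estimation framework of Schramm and Wein [11]. The idea of comparing low-degree norms with those of a simpler basis appears in [12], and our normalisation of moments is related to the left–right factorisation in [13]. The bounds in [11, 12] concern observations with independent noise. Ours must handle exact entries, which satisfy many algebraic constraints. The algorithm follows the graph-counting approach of [14], with triangulated discs in place of paths.

Section II defines the model, Section III states the results and Section IV discusses their scope. The proofs are in the Appendices.

## II. The kernel completion model

### A. Measurements

Let $\psi_1,\dots,\psi_N$ be unit vectors in a space of known dimension $D\ge2$. For $n$ qubits one may take $D=2^n$, or the dimension of any subspace containing the data. Write

$$P_i=|\psi_i\rangle\langle\psi_i|,\qquad G_{ij}=\langle\psi_i|\psi_j\rangle,\qquad K_{ij}=|G_{ij}|^2 .$$

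A uniformly random set of $L$ points, with $1\le L\le N-2$, serves as the landmarks. An entry is *measured* if at least one of its indices is a landmark. It is given either exactly or through $M$ independent Bernoulli$(K_{ij})$ shots with mean $\widetilde K_{ij}$.

A *completion rule* uses these measurements, with no description of the embedding, to predict $K_{xy}$ for two non-landmarks $x\neq y$. NQKE uses

$$\widehat K_{xy}=\widetilde k_x^{\top}\widetilde W^{+}\widetilde k_y, \tag{1}$$

where $\widetilde W$ is the landmark block and $\widetilde k_x$ is the measured row of $x$.

### B. The Haar model

In the *Haar model* the states are independent and uniformly distributed in $\mathbb C^D$. Entries are then of order $1/D$, so a small absolute error says little. We score a rule by the fraction of variance it explains,

$$R^2=1-\frac{\mathbb E(\widehat K_{xy}-K_{xy})^2}{\operatorname{Var}K_{xy}} .$$

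The constant prediction $1/D$ has $R^2=0$.

## III. Theoretical Results

We begin with two elementary limits, which leave a quadratic gap between them.

**Proposition 1.** *In the Haar model, with exact entries or any number of shots, the Nyström rule (1) has $R^2\le (L-1)/(D^2-1)$. Every completion rule has $R^2\le L^2/(D^2-1)$.*

When computation is free, the second limit is the relevant one. For exact entries the threshold can be found exactly.

**Theorem 1** (Exact completion). *Let $N\ge D^2-D+2$. For almost every configuration of $N$ states in $\mathbb C^D$, the exact measured entries determine $K$ among all configurations in $\mathbb C^D$ if and only if $L\ge2D-1$.*

The saving survives shot noise, with no genericity assumption.

**Theorem 2** (Completion from finite shots). *Let $LM\ge D^2$. There is a randomised rule, not claimed to be efficient, such that for every configuration in $\mathbb C^D$,*

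$$\mathbb E\min\Big\{1,\ M\Big(\sqrt{\widehat K_{xy}}-\sqrt{K_{xy}}\Big)^2\Big\}\le\frac{13D}{L}\log\Big(1+\frac{LM}{D^2}\Big).$$

*The expectation is over the landmarks, the shots, the rule and a uniformly random pair of non-landmarks. In the Haar model with $M\ge D$, some rule has $R^2\to1$ whenever $L/D\to\infty$.*

Our main result shows that low-degree rules cannot obtain this saving from a small dataset.

**Theorem 3** (Low-degree barrier). *In the Haar model, let $\widehat K_{xy}$ be a polynomial of degree at most $\Delta\geq1$ in the exact measured entries, or in the shot outcomes for any $M$. Then, for an absolute constant $C$,*

$$R^2\le C\,\Delta^{24}\,\frac{(N^2L)^{1/3}}{D^2}.$$

If $N^2L\le D^{6-\epsilon}$, a constant positive $R^2$ therefore requires degree $\Omega(D^{\epsilon/72})$. An algorithm matches the exponent $6$.

**Theorem 4** (Efficient completion). *Fix $\epsilon\in(0,1)$. In the Haar model, suppose that*

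$$L\ge D^{1+\epsilon},\qquad N^2L\ge D^{6+\epsilon},\qquad M\ge D .$$

*There is a rule with running time $N^{O_\epsilon(1)}$ for which $R^2\to1$ as $D\to\infty$.*

The following heuristic explains the exponent. Averaging over the rows estimates $\operatorname{Re}(G_{ab}G_{bc}G_{ca})$ for three landmarks, with signal-to-noise ratio $N/D^3$. Multiplying such estimates over a triangulated disc cancels the phases of the interior edges. A large disc has about two triangles for each vertex, and each vertex can be chosen in $L$ ways. The signal therefore grows with the disc when $L(N/D^3)^2\gg1$.

## IV. Discussion

The table lists the landmark thresholds for the Haar model with $M\ge D$, up to arbitrarily small changes in the exponents. In the middle column, the lower bounds are for polynomials of degree $D^{o(1)}$ and the upper bounds are polynomial-time algorithms.

| Dataset size | Nyström | Low-degree or efficient | Unrestricted |
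|---|---|---|---|
| $D<N<D^2$ | fails for every $L$ | low-degree rules fail for every $L$ | $D$ |
| $D^2<N<D^{5/2}$ | $D^2$ | $D^6/N^2$ | $D$ |
| $N>D^{5/2}$ | $D^2$ | $D$ | $D$ |

The Nyström rule needs $\Omega(D^4)$ measured entries to explain a constant fraction of the variance. Theorem 4 succeeds with $O(D^{7/2+\epsilon})$. By Proposition 1 and Theorem 3, rules of degree $D^{o(1)}$ need $NL=\sqrt{N^2L}\sqrt L\ge D^{7/2-o(1)}$.

Three limitations should be kept in mind.

- Theorem 3 is unconditional for polynomials, but it is only evidence about general algorithms. The low-degree heuristic has counterexamples [15].
- The exponent in the running time of Theorem 4 grows as $\epsilon$ decreases. We do not propose the algorithm for practical use.
- The results concern the completion step of the QRF. A forest may classify well without reconstructing its kernel, and structured data may be much easier than Haar-random data.

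## V. Conclusion

The rank of a fidelity kernel overstates the number of columns needed to determine it: $2D-1$ suffice for sufficiently many generic states. For Haar-random states, efficient completion can use $D^{1+\epsilon}$ landmarks once $N\ge D^{5/2}$, and low-degree completion cannot substantially improve the trade-off $N^2L\approx D^6$. It remains open whether an efficient rule can obtain a comparable saving on every sufficiently large dataset.

## Appendix A: Background on Haar moments

Throughout the Appendices, set

$$t=1/D,\quad \omega_{ij}=\sqrt D\,G_{ij},\quad \lambda_{ij}=|\omega_{ij}|^2,\quad Z_{ij}=\lambda_{ij}-1,\quad B_{abc}=\operatorname{Re}(\omega_{ab}\omega_{bc}\omega_{ca}).$$

Let $\mathbb E_0$ denote expectation when the $\omega_{ij}$, $i<j$, are independent standard complex Gaussians. The $\lambda_{ij}$ are then independent exponentials. For a fixed number of Haar states, all joint moments of the $\omega_{ij}$ converge to their $\mathbb E_0$ values as $D\to\infty$.

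Averaging over one Haar state $x$ gives the standard formula

$$\mathbb E_x\prod_{k=1}^n\omega_{u_kx}\omega_{xv_k}=\pi(n)\operatorname{per}(G_{u_kv_l}),\qquad \pi(n)=\prod_{k<n}(1+kt)^{-1}. \tag{A1}$$

In particular,

$$\mathbb E\lambda_{ij}^n\le n!,\qquad \mathbb EZ_{ij}^2=\frac{D-1}{D+1},\qquad \mathbb E_c[Z_{xc}P_c]=\frac{P_x-tI}{D+1}. \tag{A2}$$

The coefficient of $t^g$ in $\log\pi(n)$ is a polynomial of degree $g+1$ in $n$, for $g\ge1$. In $\pi(n)$ it therefore has degree at most $2g$.

Unitarily invariant functions of two sets of Haar states are independent if the sets share at most one state. To see this, condition on the shared state and use invariance.

**Lemma 1.** *Fix states $c_1,\dots,c_s$ and finitely many other states $b$. Let $\chi$ be a monomial with equally many factors of the forms $\omega_{xb}$ and $\omega_{bx}$. Then*

$$\mathbb E_x\Big[\chi\prod_{j=1}^sZ_{xc_j}\Big]=t^{s/2}\Psi ,$$

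*where $\Psi$ is a polynomial in the overlaps $\omega$ of the fixed states, with coefficients analytic in $\sqrt t$ at zero. At $t=0$ we have $\Psi=\mathbb E_0[\chi]\Psi_s$, where $\Psi_s$ involves only overlaps among the $c_j$. Moreover $\Psi_3=2B_{c_1c_2c_3}$.*

*Proof.* Expand each $Z=\lambda-1$ and apply (A1). Group the terms by the set of $k$ indices $c_j$ that the permutation moves, and by its action on them and on the factors of $\chi$. Each of the other $s-k$ indices is absent or fixed. Summing over these choices gives an $(s-k)$-th finite difference of $\pi$, which is $O(t^{\lceil(s-k)/2\rceil})$.

The permutation contributes at least $k$ off-diagonal factors $G=\sqrt t\,\omega$. It contributes exactly $k$ only if it deranges the $k$ indices among themselves and pairs each factor of $\chi$ with its conjugate. There are $\mathbb E_0[\chi]$ such pairings. For $s=3$, only the two 3-cycles contribute at order $t^{3/2}$. ∎

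## Appendix B: Proofs

### 1. Proof of Proposition 1: Elementary limits

By (A1), the fidelity kernel has eigenvalue $1/D$ once and eigenvalue $1/(D(D+1))$ with multiplicity $D^2-1$. Condition on the landmarks and $\widetilde W$. Averaging (1) over the remaining shots cannot increase its error, and gives a kernel of rank at most $L$. By the Eckart–Young theorem, the squared error is at least $(D^2-L)/(D(D+1))^2$. The first claim follows from $\operatorname{Var}K_{xy}=(D^2-1)/(D(D+1))^2$.

For the second, assume $L<D$. Reveal every state except $x$, together with the projection $u$ of $\psi_x$ onto the span of the landmarks. This determines all measured entries. The conditional mean of $P_x$ is

$$\bar P=|u\rangle\langle u|+\frac{1-\|u\|^2}{D-L}P_\perp ,$$

where $P_\perp$ projects onto the orthogonal complement of that span. Since $\|u\|^2\sim\mathrm{Beta}(L,D-L)$, we have $\mathbb E\operatorname{Tr}\bar P^2=t+L^2/(D(D+1))$. The best predictor is $\operatorname{Tr}(\bar PP_y)$, and it has

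$$R^2=\frac{\mathbb E\operatorname{Tr}\bar P^2-t}{1-t}=\frac{L^2}{D^2-1}.\qquad∎$$

### 2. Proof of Theorem 1: Exact completion

Let $\mathcal P=\mathbb{CP}^{D-1}$, which has real dimension $2D-2$. For landmarks $\mathbf z=(z_1,\dots,z_L)$, define $\varphi_{\mathbf z}(x)=(K_{xz_j})_j$. We use standard semialgebraic facts [16]: semialgebraic choices exist, semialgebraic maps are smooth off a set of lower dimension, and dimensions obey the fibre formula.

**Good points.** Take $L=2D-1$. If $d\varphi_{\mathbf z}(x)$ is injective, its image has a normal vector $\eta$, unique up to scale. The state $x$ is a critical point of $\eta\cdot\varphi_{\mathbf z}$, and hence an eigenvector of $\sum_j\eta_jP_{z_j}$. Call $x$ *good* if the differential is injective and this eigenvalue is simple and nonzero. Scale $\eta(x)$ so that the eigenvalue is $1$.

For an example, let $v_1,\dots,v_{2D-2}$ be a real basis of $x^\perp$, and take $z_j\propto x+v_j$ and $z_L=x$. The first $2D-2$ coordinates of $\varphi_{\mathbf z}$ have independent differentials at $x$, and $\sum_j\eta_jP_{z_j}=P_x$. Both this independence and goodness are non-vanishing conditions on real-analytic functions. They therefore hold for almost every $(\mathbf z,x)$.

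**Necessity.** Since $N\ge2D$, it suffices to treat $L=2D-2$. For almost every $\mathbf z$, the map $\varphi_{\mathbf z}$ is a local diffeomorphism almost everywhere. By Sard's theorem, $\varphi_{\mathbf z}(x)$ is a regular value for almost every $x$. A map from a closed manifold to Euclidean space of the same dimension has degree zero modulo two. Hence some $x'\ne x$ has the same measured row. For almost every $y$ we have $K_{x'y}\ne K_{xy}$.

**Identifying the landmarks.** For sufficiency, use only $L=2D-1$ landmarks. Let $\mathbf z$ be generic and $\mathbf z'$ arbitrary, with Gram matrices $G$ and $G'$. Put

$$S_{\mathbf z'}=\{x:\varphi_{\mathbf z}(x)\in\varphi_{\mathbf z'}(\mathcal P)\}.$$

We claim that $\dim S_{\mathbf z'}\le2D-3$ unless $\mathbf z'$ is a unitary or antiunitary image of $\mathbf z$.

Suppose that $S_{\mathbf z'}$ has full dimension. On some open semialgebraic set $O$ of good points there is then a smooth map $\phi$ with $\varphi_{\mathbf z'}\circ\phi=\varphi_{\mathbf z}$. Its differential is invertible. Consequently

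$$\phi(x)\text{ is an eigenvector of }\sum_j\eta_j(x)P_{z'_j}\text{ with eigenvalue }1. \tag{B1}$$

Both $\det(I-\operatorname{diag}(\eta)G)$ and $\det(I-\operatorname{diag}(\eta)G')$ therefore vanish on $\eta(O)$. This set has dimension $L-1$, because $\eta(x)$ determines a good point $x$.

The first determinant is irreducible. Indeed, it has degree one in each variable, so a factorisation would separate two variables $\eta_a,\eta_b$ and force $G_{ab}=0$. It therefore divides the second. Comparing degrees and constant terms shows that they are equal, so $G$ and $G'$ have the same principal minors.

We finish with a familiar principal-minor argument (compare [17]). Choose phases so that $G_{1a}=G'_{1a}>0$. The minors of orders two and three give $G'_{ab}\in\{G_{ab},\overline{G_{ab}}\}$. For distinct $a,b,c\geq2$, conjugating only $G_{ab}$ changes $\operatorname{Re}(G_{ab}G_{bc}G_{ca})$ by $2\operatorname{Im}G_{ab}\operatorname{Im}(G_{bc}G_{ca})$, which is generically nonzero. Conjugating only the other two entries has the same effect. Thus $G'=G$ or $G'=\overline G$, proving the claim.

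**Finitely many rows suffice.** Up to unitaries and phases, landmarks not orthogonal to $z_1$ form an upper triangular matrix with positive first row and real diagonal. These matrices have

$$\sum_{j=2}^D(2j-3)+(D-1)(2D-2)=3(D-1)^2$$

parameters. The $\binom L2$ landmark fidelities have a joint density, because each map $z_j\mapsto(K_{z_iz_j})_{i<j}$ is almost everywhere a submersion. Almost surely, the matrices with the observed fidelities thus form a set of dimension at most

$$3(D-1)^2-\tbinom L2=(D-1)(D-2).$$

The union of the sets $S_{\mathbf z'}^{N-L}$ over its inequivalent members has dimension at most $(D-1)(D-2)+(N-L)(2D-3)$. This is less than $(N-L)(2D-2)$ when $N\ge D^2-D+2$. Almost surely, therefore, every consistent configuration has $\mathbf z'=\mathbf z$ after a unitary or antiunitary transformation.

Finally, almost every $x$ is alone in its fibre under $\varphi_{\mathbf z}$. Otherwise we could choose $\phi$ as above with $\mathbf z'=\mathbf z$ and $\phi(x)\ne x$. This contradicts (B1), since the eigenvalue is simple. ∎

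### 3. Proof of Theorem 2: Completion from finite shots

We use the standard telescoping argument for a tempered posterior [18]. Let $S$ consist of the landmarks together with $x$ and $y$. Order the pairs in $S$ lexicographically by data index. Every pair except $\{x,y\}$ has been measured. Let $Y_e$ be the number of successful shots on pair $e$.

Put $\delta^2=D^2/(LM)\le1$. As a prior, take independent complex Gaussian vectors $g_i$, $i\in S$, with covariance $(1+\delta^2)I/D$. Set $q_{ij}=|\langle g_i|g_j\rangle|^2$. Reweight the prior by

$$\prod_{e<\{x,y\}}q_e^{Y_e/2}e^{-Mq_e/2},$$

draw one sample, and output $q_{xy}$.

Given $S$, the target is uniform among its $\binom{L+2}2$ pairs. For the analysis, generate shots for all of them. Define

$$\Lambda_e=(q_e/K_e)^{Y_e/2}e^{-M(q_e-K_e)/2},\qquad h_e=M(\sqrt{q_e}-\sqrt{K_e})^2 ,$$

where the first factor is $1$ if $Y_e=0$. The binomial generating function gives $\mathbb E_{Y_e}\Lambda_e\le e^{-h_e/2}$. Let $\mu_e$ be the posterior just before pair $e$. Jensen's inequality and telescoping yield

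$$\sum_e\mathbb E\,\mathbb E_{\mu_e}\big[1-e^{-h_e/2}\big]\le-\sum_e\mathbb E\log\mathbb E_{\mu_e}\Lambda_e=-\mathbb E\log\mathbb E_{\rm prior}\prod_e\Lambda_e .$$

By the Gibbs variational inequality, for any law $\nu$ the right side is at most

$$\mathrm{KL}(\nu\|{\rm prior})+\frac M2\sum_e\mathbb E_\nu\big[q_e-K_e-K_e\log(q_e/K_e)\big].$$

Let $\nu$ make the $g_i$ independent Gaussians with means $\psi_i$ and covariance $\delta^2I/D$. The divergence is $(L+2)D\log(1+\delta^{-2})$, and $\mathbb E_\nu q_e-K_e=(2\delta^2+\delta^4)/D$. Applying subharmonicity of $\log|z|$ to each vector in turn gives $\mathbb E_\nu\log q_e\ge\log K_e$. Averaging over the target,

$$\mathbb E\big[1-e^{-h_{xy}/2}\big]\le\frac{2D}{L+1}\log\Big(1+\frac{LM}{D^2}\Big)+\frac{3D}{2L}.$$

The stated bound follows from $1-e^{-h/2}\ge\min(1,h)/3$.

In the Haar model, use $D$ shots per entry. If $L/D\to\infty$, then $D(\widehat K_{xy}-K_{xy})\to0$ in probability. Truncate $D\widehat K_{xy}$ at a level tending to infinity sufficiently slowly. The moment bound in (A2) then gives convergence in mean square. ∎

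### 4. Proof of Theorem 3: The low-degree barrier

We construct a linear change of basis under which the Haar inner product of low-degree polynomials is close to the $\mathbb E_0$ inner product. Under $\mathbb E_0$, the target is independent of the measurements.

View a multi-index $\beta$ on pairs of points as a multigraph with $|\beta|$ edges and $v(\beta)$ non-isolated vertices. We use power series in $t$ whose coefficients are polynomials in the entries of one or two multi-indices. Call such a series *tight* if each of its monomials $t^g\beta^\nu\beta'^{\nu'}$ satisfies

$$|\nu+\nu'|\le3g,\qquad v(\nu+\nu')\le g+2 .$$

Call a family of graphs *linked* if it cannot be split into two nonempty subfamilies with no common edge. Its members $S_j$ can be ordered so that each after the first shares an edge with an earlier one. Hence

$$v\Big(\bigcup_jS_j\Big)-2\le\sum_j\big(v(S_j)-2\big). \tag{B2}$$

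#### a. Moments of fidelities

**Lemma 2.** *The quantity $m(\beta)=\mathbb E\lambda^\beta/\beta!$ is a rational function of $t$, and $\log m$ is tight. If $|\beta|\le b$ with $b\geq1$, then $|m(\beta)-1|\le0.18$ for complex $|t|\le(4b)^{-3}$.*

*Proof.* Realise the states as directions of standard complex Gaussian vectors $g_i$, and put $V_{ij}=\sqrt t\langle g_i|g_j\rangle$. Lengths and directions are independent, so

$$m(\beta)=\mathcal Y(\beta)\prod_i\pi(d_i),\qquad \mathcal Y(\beta)=\frac1{\beta!}\mathbb E\prod_e|V_e|^{2\beta_e},$$

where the $d_i$ are the degrees in $\beta$. Each $\log\pi(d_i)$ is tight, since its monomials at order $t^g$ are stars with at most $g+1$ edges.

For a matrix $T$ of formal variables with zero diagonal,

$$\mathbb E\,e^{\sum T_{ij}V_{ij}}=\det(I-\sqrt t\,T)^{-D}=\exp\Big(\sum_{i<j}T_{ij}T_{ji}\Big)\exp\Big(\sum_{k\ge3}\frac{t^{k/2-1}}k\operatorname{Tr}T^k\Big).$$

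Let $a_\nu$ be the coefficient of $\prod_{i<j}(T_{ij}T_{ji})^{\nu_{ij}}$ in the last factor. Extracting coefficients gives $\mathcal Y(\beta)=\sum_\nu(\beta)_\nu a_\nu$, where $(\beta)_\nu$ is a product of falling factorials.

The coefficient $a_\nu$ is a sum over multisets of closed walks of length at least three, which together traverse each edge $e$ exactly $\nu_e$ times in each direction. A multiset of $f$ walks carries the power $t^g$, with $g=|\nu|-f\ge|\nu|/3$.

Suppose that the multiset is linked. Regard each walk as a polygon, and glue oppositely directed copies of each edge in pairs. Each resulting closed surface has Euler characteristic at most $2$. Its number of edges minus its number of faces is therefore at least its number of distinct vertex labels minus $2$. Applying (B2) to these surfaces gives $g\ge v(\nu)-2$.

Every multiset splits uniquely into linked multisets on disjoint edge sets, and its weight, including $(\beta)_\nu$, factorises. Thus $\mathcal Y$ is the partition function of a hard-core polymer model. The Mayer expansion [19] expresses its formal logarithm as a linear combination of products of polymer weights over linked families of polymers. By (B2), $\log\mathcal Y$ is tight.

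For the numerical bound, use $(\beta)_\nu\le\beta^\nu$ and substitute $T_{ij}=\sqrt{\beta_{ij}}$. Since $\operatorname{Tr}T^k\le(2b)^{k/2}$,

$$|\mathcal Y-1|\le\exp\Big(\sum_{k\ge3}|t|^{k/2-1}(2b)^{k/2}/k\Big)-1\le0.155 .$$

Also $|\prod_i\pi(d_i)^{-1}-1|\le e^{b^2|t|}-1\le0.016$. The claim follows. ∎

#### b. A corrected basis

Call the landmarks together with $x,y$ the *core*, and call the other points *outer*. From now on, every edge has at least one end in the core.

When $N\gg D^2$, the sum $\sum_iZ_{ia}Z_{ib}$ over outer points is strongly correlated with $Z_{ab}$. We remove this effect by defining

$$n_{ab}(\beta)=\sum_{i\ \rm outer}\beta_{ia}\beta_{ib},\qquad e_\beta=\lambda^\beta\prod_{a<b\ \rm core}(1-tZ_{ab})^{n_{ab}(\beta)} .$$

Set $n_e=0$ on all other edges, and put

$$\mu(\beta,\beta')=\frac{\mathbb E[e_\beta e_{\beta'}]}{(\beta+\beta')!},\qquad Q(\beta,\beta')=\frac{\mu(\beta,\beta')}{\mu(\beta,0)\mu(\beta',0)}=\sum_{\alpha,\alpha'}q_{\alpha\alpha'}\binom\beta\alpha\binom{\beta'}{\alpha'} .$$

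The last expression is Newton's expansion. Thus $q_{\alpha\alpha'}$ is the finite difference of $Q$ at zero of order $(\alpha,\alpha')$, and $q_{00}=1$.

**Lemma 3.** *Let $s=|\alpha|+|\alpha'|\ge1$. Suppose that $w$ vertices occur in exactly one of $\alpha,\alpha'$, and that $r$ of them are outer. Put $g=\lceil\max(s/3,\,w,\,3r/2)\rceil$. If $512s^6t\le1$, then*

$$|q_{\alpha\alpha'}|\le2^{s+1}(512s^6t)^g .$$

*Proof.* Write $\gamma=\beta+\beta'$ and $n=n(\beta)+n(\beta')$. Expanding the correction factors gives

$$\mu=\sum_{\mathbf j}m(\gamma+\mathbf j)\prod_ep_e(j_e),\qquad p_e(j)=\binom{n_e}j(1+t)^{n_e-j}(-t)^j\frac{(\gamma_e+j)!}{\gamma_e!}. \tag{B3}$$

*Step 1: $\log\mu$ is tight.* Put $W_e=\sum_jp_e(j)$. Let $\langle\cdot\rangle$ be formal expectation over independent variables $J_e$ with signed weights $p_e(j)/W_e$. Then

$$\log\mu=\sum_e\log W_e+\log\big\langle e^{\log m(\gamma+J)}\big\rangle .$$

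Expand the last term in joint cumulants of the monomials of $\log m$. Such a cumulant vanishes unless their supports are linked. By Lemma 2 and (B2), each surviving term is a power $t^{g_0}$ times a product of moments of the $\gamma_e+J_e$. These moments have total order at most $3g_0$ and involve at most $g_0+2$ vertices.

In $p_e(j)$, each power of $t$ is accompanied by at most one factor $n_e$ and at most one factor $\gamma_e$. The same holds in $W_e^{-1}$ and $\log W_e$. After substituting for $n_e$, each additional power of $t$ therefore adds at most one vertex and at most three to the degree. This proves tightness.

*Step 2: vanishing to order $\max(s/3,w)$.* If $\beta$ and $\beta'$ share at most one vertex, then $e_\beta$ and $e_{\beta'}$ are independent. In that case $Q=1$ for all large integers $D$, and hence identically in $t$. It follows that in every monomial $t^h\beta^\nu\beta'^{\nu'}$ of $\log Q$, the graphs $\nu$ and $\nu'$ share at least two vertices.

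By tightness, at most $h$ vertices occur in exactly one of them, and the degree is at most $3h$. These two properties are preserved by products, so they hold for $Q$. A monomial contributes to $q_{\alpha\alpha'}$ only if $\nu\ge\alpha$ and $\nu'\ge\alpha'$, with the same respective supports. Thus $q_{\alpha\alpha'}$ vanishes at $t=0$ to order at least $\max(s/3,w)$.

*Step 3: vanishing to order $3r/2$.* Multiply $\mu$ by $c(\beta)c(\beta')$, where

$$c(\beta)=\prod_{i\ \rm outer}\prod_a(1+t)^{\binom{\beta_{ia}}2}.$$

This leaves $Q$ unchanged. Now integrate the outer states first. Each contributes a factor depending only on its own exponents and the core states. If $\beta'$ has no edge at $i$, then by (A1) this factor is

$$\pi(|\beta_i|)\frac{\operatorname{per}G[\beta_i]}{\beta_i!}\prod_{a<b}(1+t-K_{ab})^{\beta_{ia}\beta_{ib}}\prod_a(1+t)^{\binom{\beta_{ia}}2}. \tag{B4}$$

Here $G[\beta_i]$ repeats index $a$ exactly $\beta_{ia}$ times. Let $\zeta=\sqrt t+\max_{a\ne b}|G_{ab}|$, with the maximum over the finitely many core vertices involved. Then

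$$\frac{\operatorname{per}G[\beta_i]}{\beta_i!}=1+\sum_{a<b}\beta_{ia}\beta_{ib}K_{ab}+O(\zeta^3),\qquad \pi(|\beta_i|)=1-t\binom{|\beta_i|}2+O(t^2).$$

The second-order terms in (B4) cancel, so it equals $1+O(\zeta^3)$. A finite difference of positive order removes the constant. The same holds with $\beta$ and $\beta'$ exchanged. Since $\zeta/\sqrt t$ has bounded moments, each Newton coefficient of $c(\beta)c(\beta')\mu$ is $O(t^{3r/2})$, with its own value of $r$.

Equivalently, each monomial at order $t^h$ has at most $2h/3$ outer vertices occurring on only one side. This property is preserved by products, reciprocals and setting either multi-index to zero. It therefore holds for $Q$.

*Step 4: the estimate.* Let $|\gamma|\le s$. Then $|n|\le s^2/2$, and $|\gamma+\mathbf j|\le2s^2$ in (B3). On the complex disc $|t|\le(512s^6)^{-1}$, Lemma 2 gives

$$|\mu-1|\le0.18+1.18\big[(1+3s^2|t|)^{s^2/2}-1\big]\le0.2 . \tag{B5}$$

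Hence $Q$ is analytic there with $|Q|\le2$, so $|q_{\alpha\alpha'}|\le2^{s+1}$. The Schwarz lemma for a zero of order $g$ completes the proof. ∎

#### c. Comparison with independent entries

For $F=\sum_\beta F_\beta e_\beta$, define $F^\circ=\sum_\beta F_\beta\,\mu(\beta,0)\lambda^\beta$. Write $\|P\|_0^2=\mathbb E_0P^2$.

**Lemma 4.** *There is an absolute constant $C$ with the following property. Let $F,H$ lie in the span of $\{e_\beta:|\beta|\le k\}$, and suppose that $\kappa=Ck^{12}(N^2L)^{1/6}/D\le1$. Then*

$$\big|\mathbb E[FH]-\mathbb E_0[F^\circ H^\circ]\big|\le\kappa\|F^\circ\|_0\|H^\circ\|_0 .$$

*Proof.* The operator $\Theta_\alpha=\lambda^\alpha\partial^\alpha/\alpha!$ multiplies $\lambda^\beta$ by $\binom\beta\alpha$. Since $\mathbb E_0\lambda^\gamma=\gamma!$,

$$\mathbb E[FH]=\sum_{\alpha,\alpha'}q_{\alpha\alpha'}\,\mathbb E_0\big[\Theta_\alpha F^\circ\cdot\Theta_{\alpha'}H^\circ\big]. \tag{B6}$$

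The Laguerre polynomials $\mathsf L_n(\lambda)=\sum_j\binom nj(-\lambda)^j/j!$ are orthonormal under $\mathbb E_0$. Comparing coefficients gives

$$\Theta_a\mathsf L_n=\binom na\sum_j(-1)^j\binom aj\mathsf L_{n-j}.$$

The alternating sum of shifts has norm at most $2^a$. Also $\sum_{|\alpha|=a}\binom\beta\alpha=\binom{|\beta|}a$. Every polynomial $P$ of degree at most $k$ therefore satisfies

$$\sum_{|\alpha|=a}\|\Theta_\alpha P\|_0^2\le(2k)^{2a}\|P\|_0^2 . \tag{B7}$$

Group the nonzero pairs $(\alpha,\alpha')$ by *type*. A type specifies, for each of the two graphs, its number of edges and its numbers of unshared core and outer vertices. Given one graph, a partner of a given type is specified by its new vertices and then by its edges. There are at most $8k^2$ choices per edge. By the Schur test, the zero–one matrix of a type has norm at most

$$\Big[(L+2)^{w}\Big(\frac N{L+2}\Big)^{r}(8k^2)^s\Big]^{1/2}\le(3N^2L)^{g/6}(\sqrt8\,k)^s ,$$

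where we used $w\le g$ and $r\le2g/3$.

Combine this with (B7) and Lemma 3, using $s\le\min(2k,3g)$. One type contributes at most

$$\big(C'k^{12}(N^2L)^{1/6}/D\big)^g\|F^\circ\|_0\|H^\circ\|_0$$

to (B6). For each $g\ge1$ there are at most $(3g+1)^6$ types. Summing proves the lemma when $C$ is large enough. ∎

#### d. Completing the proof

Conditioning a polynomial in the shots on the states gives a polynomial in the exact entries, with no larger degree or error. It therefore suffices to consider

$$F=D\widehat K_{xy}-1=\sum_{|\beta|\le\Delta}f_\beta\lambda^\beta .$$

Put $k=6\Delta$. We may assume that $\kappa$ is below a small absolute constant, since otherwise the theorem is trivial. In particular $N\le D^3$.

With $u_e=\lambda_e/(D+1)<1$ and $n=n(\beta)$, the negative binomial identity gives

$$\lambda^\beta=\lambda^\beta\sum_{\mathbf j}\prod_{e:\,n_e>0}\binom{n_e+j_e-1}{j_e}u_e^{j_e}(1-u_e)^{n_e}=\sum_{\mathbf j}c_{\beta\mathbf j}\,e_{\beta+\mathbf j}.$$

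The constants $c_{\beta\mathbf j}$ are nonnegative and sum to one. Moreover $c_{\beta0}=(1+t)^{-|n|}\ge3/4$. Keep only the terms with $|\mathbf j|<5\Delta$, and call the resulting polynomial $F_1$.

The omitted probability is a tail of a sum of geometric variables. By a union bound it is at most $(\sum_en_eu_e)^{5\Delta}$. Hölder's inequality and (A2) give

$$\|F-F_1\|_{L^2}\le(t\Delta^2)^{5\Delta}(2k)^k\sum_\beta|f_\beta| .$$

Since $c_{\beta0}\ge3/4$, the coefficients of $F_1$ in the $e_\beta$ have absolute sum at least $\frac12\sum|f_\beta|$. By (B5), the monomial coefficients of $F_1^\circ$ have absolute sum at least $0.4\sum|f_\beta|$.

Each monomial of $F_1^\circ$ involves at most $2\Delta$ vertices. Its Laguerre expansion thus has at most $N^{2\Delta}(2\Delta^2)^k$ terms, and each basis element has absolute coefficient sum at most $2^k$. By Cauchy–Schwarz,

$$\sum_\beta|f_\beta|\le2.5\,N^\Delta(2\sqrt2\Delta)^k\|F_1^\circ\|_0 .$$

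Using $N\le D^3$, and enlarging the constant in $\kappa$ if necessary, we obtain

$$\|F-F_1\|_{L^2}\le(C''\Delta^{22}/D^2)^\Delta\|F_1^\circ\|_0\le\kappa\|F_1^\circ\|_0 . \tag{B8}$$

No measured entry joins $x$ to $y$ or to an outer point. Hence $F_1^\circ$ does not involve $\lambda_{xy}$. Since $Z_{xy}^\circ=Z_{xy}$, we have $\mathbb E_0[F_1^\circ Z_{xy}^\circ]=0$. Lemma 4 and (B8) now give

$$|\mathbb E[FZ_{xy}]|\le2\kappa\|F_1^\circ\|_0,\qquad \|F\|_{L^2}\ge\tfrac12\|F_1^\circ\|_0 .$$

Finally, $\mathbb EZ_{xy}^2\ge1/3$, so

$$R^2=\frac{2\mathbb E[FZ_{xy}]-\mathbb EF^2}{\mathbb EZ_{xy}^2}\le48\kappa^2 .\qquad∎$$

### 5. Proof of Theorem 4: Efficient completion

Constants in this section may depend on $\epsilon$. Keep half of the landmarks, and call all other points *rows*. Use exactly $D$ shots per entry, and put $\widetilde Z=D\widetilde K-1$. Given the states, $\widetilde Z$ has mean $Z$ and second moment $Z^2+\lambda-t\lambda^2$.

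Set $\ell=\log_DL$ and $\nu=\min(3,\log_DN)$. The hypotheses and $N\ge L$ imply

$$\ell\ge1+\epsilon,\qquad 2+\epsilon/3\le\nu\le3,\qquad \ell-2(3-\nu)\ge\epsilon . \tag{B9}$$

We first estimate $B_{xab}$ for a row $x$ and landmarks $a,b$. We then convert these estimates into kernel entries.

#### a. The statistic

Let $h=\lceil2/\epsilon\rceil$ and $p=h+1$. Build a triangulated disc from rings $0,\dots,h$, each with $p+1$ vertices. Join consecutive rings by the $2(p+1)$ triangles of an antiprism, and cap ring $h$ with one apex. The boundary is ring $0$, with vertices $a=c_0,c_1,\dots,c_p=b$.

Give each triangle one unit of weight. A triangle between rings $j-1$ and $j$ sends the fraction $1-(j-1)/(2h)$ to ring $j$ and the rest to ring $j-1$. Each share is divided equally among the triangle's vertices in that ring. The cap triangles send all their weight to ring $h$ in the same way. Boundary vertices then receive nothing, and each interior vertex receives at most $2+1/h$.

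Define a bipartite graph $H$ as follows.

- Its landmark vertices are the vertices of the disc.
- It has one row vertex for each triangle, joined to the three corners.
- A further row vertex $x$ is joined to $c_1,\dots,c_{p-1}$.

The number of edges, $|H|=6h(p+1)+4p+2$, is even. Call $x,a,b$ the *roots*.

Give each non-root vertex its own group of $\Theta(L)$ landmarks or $\Theta(N)$ rows, as appropriate. The groups are disjoint and avoid the roots. For a choice of one point from each group, let $\Pi=\prod_{e\in H}\widetilde Z_e$. Define

$$f_{xab}=\tfrac12D^{(|H|+1)/2}\cdot(\text{average of }\Pi\text{ over all choices}).$$

**Lemma 5.** $\mathbb E(f_{xab}-B_{xab})^2\to0$.

*Proof.* Let $\bar f$ be the conditional mean of $f=f_{xab}$ given the three root states.

*Fluctuations.* Consider two choices, with products $\Pi$ and $\Pi'$, that agree exactly on a set $U$ of non-root vertices. Suppose that $U$ has $u$ landmark vertices and $\rho$ row vertices. Let $e(U)$ count the edges of $H$ inside $U\cup\{x,a,b\}$, and put

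$$\sigma=\ell u+\nu\rho-e(U).$$

Such pairs form an $O(D^{-\ell u-\nu\rho})$ fraction of all pairs. In $\Pi\Pi'$, exactly $2(|H|-e(U))$ edges occur once. Average over the shots and apply Lemma 1 to every row, including $x$. This gives

$$\mathbb E[\Pi\Pi']=O\big(t^{|H|-e(U)}\big). \tag{B10}$$

The contribution of $U$ to $\mathbb Ef^2$ is thus $O(D^{1-\sigma})$. The empty set contributes at most $\mathbb E\bar f^2$. We show that every other $U$ contributes $o(1)$.

Split $u=u_\partial+u_I$ into boundary and interior vertices. For a triangle $\tau\in U$, let $e_\tau$ count its corners in $U\cup\{a,b\}$, and let $w_\tau$ be the weight it sends to $U$. Then $e(U)=u_\partial+\sum e_\tau$ and $\sum w_\tau\le(2+1/h)u_I$. By (B9),

$$\sigma\ge\epsilon u_\partial+\frac\epsilon2u_I+\sum_{\tau\in U}\big[\nu-e_\tau+(3-\nu)w_\tau\big].$$

A bracket is zero if $e_\tau=3$, and at least $\epsilon/3$ otherwise. Hence $\sigma\ge\epsilon/3$ for nonempty $U$. If $u_\partial=p-1$, then $\sigma\ge2$ and we are done.

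Otherwise, let $c_{j+1}$ be the first of $c_1,\dots,c_{p-1}$ outside $U$. Let $\tau=(c_j,c_{j+1},d)$ be the triangle on the boundary edge $c_jc_{j+1}$. It sends all its weight to $d$.

Suppose that $\tau\in U$. If $d\in U$, its bracket equals $1$ and $u_I\ge1$. If $d\notin U$, its bracket equals $\nu-1$. In both cases $\sigma\ge1+\epsilon/3$, which suffices.

Suppose instead that $\tau\notin U$. Consider the leading terms supplied by Lemma 1. The overlap $\omega_{c_jc_{j+1}}$ of the first choice occurs only in the factor $2B_\tau$. Indeed, no other triangle contains this boundary edge, and $c_j$ is joined to $x$ twice or not at all. The leading product is therefore odd in this overlap, and its $\mathbb E_0$ mean is zero.

By Lemma 2, $\mathbb E[\Pi\Pi']$ is rational in $t$. The vanishing of its leading coefficient therefore improves (B10) by a full factor $t$. The contribution is $O(D^{-\sigma})=o(1)$. This proves $\mathbb E(f-\bar f)^2\to0$.

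*The mean.* The function $\bar f$ is a unitarily invariant polynomial of bounded degree in $P_x,P_a,P_b$. Such polynomials are spanned by products of traces. Put $T=\omega_{xa}\omega_{ab}\omega_{bx}$. Then $\bar f$ lies in the span of a fixed finite set of monomials $\chi$, each a monomial in $\lambda_{xa},\lambda_{ab},\lambda_{bx}$ times a power of $T$ or $\overline T$. Their Gram matrix converges to a nonsingular Gaussian limit. It therefore suffices to prove $\mathbb E[(\bar f-B_{xab})\chi]\to0$ for each $\chi$.

If the power is zero, then $\mathbb E[\Pi\chi]$ is rational in $t$ and is $O(t^{|H|/2})$. Its leading term is odd in $\omega_{ac_1}$. Since $|H|$ is even, it is in fact $O(t^{|H|/2+1})$. Thus $\mathbb E[\bar f\chi]\to0$. Also $\mathbb E[B_{xab}\chi]\to0$.

If the power is nonzero, Lemma 1 gives

$$\mathbb E_x\Big[\chi\prod_{j=1}^{p-1}Z_{xc_j}\Big]=t^{p/2}\big(\Psi+O(\sqrt t)\big),$$

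where $\Psi$ is a fixed polynomial in the overlaps of the boundary states and the error bound holds in every fixed moment. Therefore

$$\mathbb E[\bar f\chi]\to\tfrac12\mathbb E_0\Big[\Psi\prod_\tau2B_\tau\Big].$$

Each $2B_\tau$ is a sum over the two orientations of $\tau$. Every interior edge lies in two triangles and does not occur in $\Psi$. Averaging over these edges leaves only the two coherent orientations of the disc. The limit is thus $\mathbb E_0[\Psi A]$, where $A=\operatorname{Re}(\omega_{c_0c_1}\cdots\omega_{c_pc_0})$.

This is also the limit of $D^{p/2}\mathbb E[\chi A\prod_jZ_{xc_j}]$. Integrating the $c_j$ first by (A2) gives

$$D^{p/2}\,\mathbb E\Big[A\prod_jZ_{xc_j}\,\Big|\,x,a,b\Big]=\frac{D^p}{(D+1)^{p-1}}\operatorname{Re}\big[\langle\psi_a|(P_x-tI)^{p-1}|\psi_b\rangle\,\omega_{ba}\big].$$

The right side is $B_{xab}+o(1)$ in $L^2$, as required. ∎

#### b. From triangles to kernel entries

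Reserve two further landmark groups of size $l=\Theta(L)$. Also reserve a group of $n=\Theta(N)$ rows containing the target pair. For $x$ in this row group and $a,b$ in the two landmark groups, define

$$V_{x,(a,b)}=\sqrt2\,B_{xab}/l,\qquad \widehat V_{x,(a,b)}=\sqrt2\,f_{xab}/l .$$

All estimates below are in root mean square. By Lemma 5, $\|\widehat V-V\|_F=o(\sqrt n)$.

For $x\ne y$, formula (A1) gives

$$\mathbb E_b[2B_{xab}B_{yab}]=\frac{D^2}{D+1}\big(3K_{xa}K_{ya}+\operatorname{Re}\operatorname{Tr}P_xP_aP_y\big)=O(\sqrt t),$$

$$\mathbb E_{a,b}[2B_{xab}B_{yab}]=K_{xy}+3t+O(t^2).$$

The average over $a,b$ has expected conditional variance $O(t/l+1/l^2)=o(t^2)$. Hence $(VV^\top)_{xy}=K_{xy}+3t+o(t)$. The diagonal entries are $O(1)$, and their Frobenius norm is $O(\sqrt n)=o(nt)$, because $n\gg D^2$.

On the reserved rows, put $K_0=K-t\mathbf 1\mathbf 1^\top$ and $\Xi=I-\mathbf 1\mathbf 1^\top/n$. Pairwise independence of the fidelities gives $\mathbb E\|K_0\mathbf 1\|^2/n\le1+nt^2$. It follows that

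$$\|\Xi VV^\top\Xi-K_0\|_F=o(nt). \tag{B11}$$

Let $\operatorname{clip}$ replace every eigenvalue above $nt^2$ by $nt^2$. Our rule outputs

$$\widehat K_{xy}=t+\operatorname{clip}\big(\Xi\widehat V\widehat V^\top\Xi\big)_{xy} .$$

We bound its error in three steps.

First, clipping singular values at $t\sqrt n$ is a Frobenius projection onto a convex set. The map $X\mapsto\operatorname{clip}(XX^\top)$ is therefore $2t\sqrt n$-Lipschitz. Replacing $\widehat V$ by $V$ changes the output matrix by $o(nt)$.

Second, $\operatorname{clip}$ is itself a Frobenius projection onto a convex set of symmetric matrices. By (B11), replacing $\Xi VV^\top\Xi$ by $K_0$ costs a further $o(nt)$.

Third, write $K_0=YY^\top$, where the rows of $Y$ are the traceless operators $P_i-tI$. These are independent, have norm at most one, and have covariance $I/(D(D+1))$. Hence

$$\mathbb E\Big\|Y^\top Y-\frac n{D(D+1)}I\Big\|_F^2\le n ,$$

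so $\|\operatorname{clip}(K_0)-K_0\|_F\le\sqrt n=o(nt)$.

The total expected squared error is $o(n^2t^2)$. The reserved rows are exchangeable, so each off-diagonal entry has mean squared error $o(t^2)$. This gives $R^2\to1$. The graph $H$ depends only on $\epsilon$, so the running time is $N^{O_\epsilon(1)}$. ∎

## Appendix C: Summary of Variables

| Symbol | Meaning |
|---|---|
| $D$, $t$ | Dimension of the state space, and $1/D$ |
| $N$, $L$, $M$ | Numbers of points, landmarks and shots per entry |
| $G$, $K$ | Matrices of overlaps and fidelities |
| $\omega$, $\lambda$, $Z$ | $\sqrt D\,G$, $DK$ and $DK-1$, entrywise |
| $B_{abc}$ | $\operatorname{Re}(\omega_{ab}\omega_{bc}\omega_{ca})$ |
| $R^2$ | Fraction of the variance of $K_{xy}$ explained |
| $\Delta$ | Degree of a polynomial completion rule |
| $\mathbb E_0$ | Expectation with independent Gaussian overlaps |
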